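# The least bias of the optimal value of SAA with AMIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of sample average approximation (SAA) is biased downward. We ask how small adaptive multiple importance sampling (AMIS) can make this bias. For $k$ decisions, $n$ samples and nonnegative costs with second moments at most $\sigma^2$, we find the worst-case answer, with its exact constant as $k\to\infty$. It is $\sigma\sqrt{3k/n}$ if $n$ is known in advance, $2\sigma\sqrt{k/n}$ if one scheme must serve every $n$, and $\sigma\sqrt{2k\ln k/n}$ without adaptation. Explicit mixture samplers attain these values. The lower bounds hold even for schemes designed with full knowledge of the problem.

**Key words.** sample average approximation, adaptive multiple importance sampling, bias, martingale, squared Bessel process.

**AMS subject classifications.** 90C15, 65C05, 60G42

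## 1. Introduction

Let a decision $x$ determine both a cost $g(x,\theta)$ and the density $\phi(x,\cdot)$ of a random vector $\theta$. With $F=g\phi$, minimizing the expected cost means solving

$$
\vartheta=\min_{x\in\mathcal X}\Big\{f(x):=\int F(x,\theta)\,d\theta\Big\}.\tag{1.1}
$$

In adaptive multiple importance sampling, each sample $\theta_i$ is drawn from a density $\psi_i$ that may depend on the earlier samples. The resulting sample average approximation is

$$
\vartheta_n=\min_{x\in\mathcal X}\Big\{f_n(x):=\frac1n\sum_{i=1}^n\frac{F(x,\theta_i)}{\psi_i(\theta_i)}\Big\}.\tag{1.2}
$$

The name AMIS comes from Cornuet et al. [3]. We use it for (1.2), as in [1, 2], so old weights are never recomputed. Feng et al. [2] proved uniform convergence of $f_n$. Zhang and Li [1] gave an exponential rate, and studied the convergence of $\sqrt n(\vartheta_n-\vartheta)$ to the infimum of a Gaussian process over the solution set $\mathcal T$ of (1.1).

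Although each $f_n(x)$ is unbiased, the minimum is not. Its bias

$$
B_n:=\vartheta-E[\vartheta_n]\ge0
$$

is the slack in the statistical lower bound used to certify candidate solutions [4]. When several decisions are optimal, $B_n$ is typically of order $n^{-1/2}$ [5], and averaging independent replications does not reduce it. Freimer et al. [6] examined how antithetic and Latin hypercube sampling affect it.

In [1, 2] the densities $\psi_i$ are given. We ask instead: *how small can $B_n$ be made by choosing them, and can adaptation do better than the best densities fixed in advance?*

The usual benchmark for adaptive importance sampling is an oracle that uses the best fixed density from the start. Delyon and Portier [7] match this oracle for integration, and Aolaritei et al. [8] match it for stochastic approximation. Beh and Morio [9] study the best fixed density for several expectations at once. For the bias, the oracle can be beaten by an unbounded factor.

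Suppose that there are $k$ decisions, that $g\ge0$, and that each cost has second moment at most $\sigma^2$. Up to a factor $1+o(1)$ as $k\to\infty$, the least worst-case bias is the following.

| Sampling schemes | Least bias | Regime |
|---|---|---|
| nonadaptive | $\sigma\sqrt{2k\ln k/n}$ | $n/(k\ln k)\to\infty$ |
| adaptive, one scheme for all $n$ | $2\sigma\sqrt{k/n}$ | upper limit as $n\to\infty$ |
| adaptive, $n$ known in advance | $\sigma\sqrt{3k/n}$ | $n/k\to\infty$ |

The closest earlier methods come from adversarial bandits. Audibert and Bubeck [10] removed a factor $\sqrt{\ln k}$ from the regret by using implicitly normalized polynomial weights. Read in our setting, the arguments of [11] and [12] already give the order $\sigma\sqrt{k/n}$, with constant $2\sqrt2$ for known $n$ and constant $4$ otherwise. Regret lower bounds do not transfer, because all decisions are tied in our extremal problems and every policy has zero regret.

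Our first sampler uses the inverse-square weights of [10], with a scale that shrinks as the last sample approaches. Its probabilities are proportional to the power $2/3$ of the gradient of a potential, a relation that appears in the work of Rouyer and Seldin [13]. Our second sampler uses log-barrier weights, as in [14]. For prediction with two experts, Harvey et al. [15] found the exact cost of an unknown horizon, and the last two rows of the table are a result of the same kind.

The contributions are these.

**(i)** For known $n$, we prove a finite-sample bound with leading constant $\sqrt3$ (Theorem 3.4). The sampler uses only $n$, $\sigma$, the densities $\phi(x,\cdot)$ and the current SAA objective.

**(ii)** We give a single scheme that attains the constant $2+o(1)$ at every sample size (Theorem 3.6).

**(iii)** We prove matching lower bounds for all three rows (Theorems 4.3–4.5). Thus, for the same bias, nonadaptive sampling needs about $\frac23\ln k$ times as many samples as the best adaptive scheme, and not knowing $n$ costs a factor $\frac43$.

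Section 2 collects the tools. Section 3 constructs the samplers. Section 4 proves the lower bounds and treats compact decision sets. Section 5 concludes.

## 2. Notation and Preliminaries

### 2.1. Basic Notation

Except in Corollary 4.7, $\mathcal X=\{x_1,\dots,x_k\}$ with $k\ge2$. We write $F_j,g_j,\phi_j$ for $F,g,\phi$ at $x_j$. The coordinate vectors of $\mathbb R^k$ are $e_j$, their sum is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. We put $\operatorname{av}_j a_j=k^{-1}\sum_j a_j$ and $a_\pm=\max\{\pm a,0\}$.

A *scheme* is a sequence $(\theta_i)$ adapted to a filtration $(\mathscr G_i)$, such that $\theta_i$ has a conditional density $\psi_i$ given $\mathscr G_{i-1}$. We require $\psi_i>0$ wherever some $F(x,\cdot)$ is nonzero. Extra randomization is allowed. The scheme is *nonadaptive* if all $\psi_i$ are deterministic.

Write $E_{i-1}=E[\,\cdot\mid\mathscr G_{i-1}]$, and define random vectors $X_i,Y_n\in\mathbb R^k$ by

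$$
X_{ij}=\frac{F_j(\theta_i)}{\psi_i(\theta_i)},\qquad Y_n=\sum_{i=1}^nX_i .
$$

Then $E_{i-1}X_{ij}=f(x_j)$ and $n\vartheta_n=\min_jY_{nj}$.

Unless stated otherwise, limits are taken as $k\to\infty$. The problem, the scheme and $n$ may vary with $k$, while auxiliary parameters stay fixed. All $o(1)$ terms have deterministic bounds that are uniform in $i$ and $j$.

### 2.2. Mixture Densities and Barriers

The first lemma reduces a step of a mixture sampler to jumps in single coordinates.

**Lemma 2.1.** *Suppose that $\int g_j^2\phi_j\le\sigma^2$ for all $j$. Let $p$ be a positive probability vector, let $\theta$ have density $\psi=\sum_jp_j\phi_j$, and let $X=(F_j(\theta)/\psi(\theta))_j$. Then, for $c\in\mathbb R^k$,*

$$
E\Big(\sum_jc_jX_j\Big)^2\le\sigma^2\sum_j\frac{c_j^2}{p_j}.\tag{2.1}
$$

*For $y\in\mathbb R^k$ and every concave Lipschitz function $U$,*

$$
E\,U(y+X)\ge\sum_jp_j\int U\Big(y+\frac{g_j(\theta)}{p_j}e_j\Big)\phi_j(\theta)\,d\theta.\tag{2.2}
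$$

*Proof.* The vector $X$ is the convex combination of the vectors $g_j(\theta)e_j/p_j$ with coefficients $p_j\phi_j(\theta)/\psi(\theta)$. Apply Jensen's inequality and integrate against $\psi$. ∎

For $q\in\{1,2\}$, $y\in\mathbb R^k$ and $r>0$, define the *barrier* $\nu_q(y,r)$ as the unique $\nu<\min_jy_j$ with

$$
\sum_j\Big(\frac r{y_j-\nu}\Big)^q=1.\tag{2.3}
$$

It is smooth and nondecreasing in $y$, and

$$
\nu_q(y+c\mathbf 1,r)=\nu_q(y,r)+c,\qquad \nu_q(0,r)=-k^{1/q}r .
$$

In particular, it is Lipschitz in $y$. It is also jointly concave in $(y,r)$. Indeed, its hypograph is given by $\nu<\min_j y_j$ and $(\sum_j(y_j-\nu)^{-q})^{-1/q}\ge r$, and power means of negative order are concave.

Given positive numbers $r_i$, the *barrier sampler of order $q$* is

$$
\psi_i=\sum_jp_{ij}\phi_j,\qquad p_{ij}=\Big(\frac{r_i}{Y_{i-1,j}-\nu_q(Y_{i-1},r_i)}\Big)^q.\tag{2.4}
$$

It favors the decisions that currently look best. Computing its weights requires solving one monotone scalar equation.

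### 2.3. Two Results on Diffusions

These results are needed only for Theorem 4.5. The first is a special case of [16, Chapter 7, Theorem 4.1], with time added as a coordinate.

**Theorem 2.2.** *Let $a:[1,T]\times\mathbb R\to\mathbb R$ be bounded and Lipschitz. For each $N$, let $(\xi_i)_{N<i\le TN}$ be martingale differences in $\mathbb R^2$ with identity conditional covariance. Suppose that $\|\xi_i\|\le\epsilon_N\sqrt N$ for constants $\epsilon_N\to0$. Define*

$$
U_{Nj}=1,\qquad U_{ij}=U_{i-1,j}+N^{-1/2}a(i/N,U_{i-1,j})\,\xi_{ij},\qquad j=1,2.
$$

*As $N\to\infty$, the process $(U_{\lfloor Nt\rfloor})_{1\le t\le T}$ converges in distribution, in Skorokhod space, to a pair of independent solutions of $dV_t=a(t,V_t)\,dW_t$, $V_1=1$.*

Second, let $\rho$ be the squared Bessel process of dimension four started at $1$, so that $d\rho_u=4\,du+2\sqrt{\rho_u}\,dW_u$. By [17, Chapter XI, §1], it never reaches zero and

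$$
Ee^{-\lambda\rho_u}=(1+2\lambda u)^{-2}\exp\Big(-\frac{\lambda}{1+2\lambda u}\Big).
$$

Put $V_t=1/\rho_{(\sqrt t-1)/2}$ for $t\ge1$. Itô's formula and integration over $\lambda>0$ give, for a suitable Brownian motion,

$$
dV_t=t^{-1/4}V_t^{3/2}\,dW_t,\qquad v(t):=EV_t=1-\exp\Big(-\frac1{\sqrt t-1}\Big).\tag{2.5}
$$

The function $v$ decreases from $v(1)=1$, and $v(t)\sim t^{-1/2}$ as $t\to\infty$.

## 3. Upper Bounds for the Bias of SAA with AMIS

The following assumption is in force throughout this section.

**Assumption 3.1.** For every $j$, $g_j\ge0$ and $\int g_j^2\phi_j\le\sigma^2$, where $\sigma>0$.

It implies $0\le B_n\le\vartheta\le\sigma$. For comparison, we first record the standard bound for a fixed density.

**Proposition 3.2.** *If $\psi_i=\operatorname{av}_j\phi_j$ for all $i$, then $B_n\le\sigma\sqrt{2k\ln k/n}$.*

*Proof.* By (2.1) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{\lambda(n\vartheta-Y_{nj})}\le e^{nk\sigma^2\lambda^2/2}$ for $\lambda>0$. Summing over $j$ and applying Jensen's inequality gives $nB_n\le\lambda^{-1}\ln k+nk\sigma^2\lambda/2$. Now minimize over $\lambda$. ∎

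### 3.1. Known Sample Size

The key estimate is a quadratic lower bound on the barrier that holds for jumps of every size.

**Lemma 3.3.** *Fix $y$ and $r$. Put $\nu=\nu_2(y,r)$, $u_j=1/(y_j-\nu)$, $s_m=\sum_ju_j^m$, and*

$$
p_j=\frac{u_j^2}{s_2},\qquad w_j=\frac{u_j^3}{s_3},\qquad c_j=\frac3{2s_3}\big[(1-w_j)u_j^4+w_j^2s_4\big].
$$

*Then, for all $h\ge0$ and all $j$,*

$$
\nu_2(y+he_j,r)\ge\nu+w_jh-c_jh^2.\tag{3.1}
$$

*Moreover, $\sum_jc_j/p_j\le 3/(2r^4s_3)$.*

*Proof.* Write $w=w_j$ and $c=c_j$. The left side of (3.1) is nondecreasing in $h$, and the right side is largest at $h=w/(2c)$. We may therefore assume that $x:=ch/w\le1/2$. Put $d=wh-ch^2=wh(1-x)$.

Since $s_4\ge u_j^4$, $1-w+w^2\ge3/4$ and $s_3\ge u_j^2u_l$, we have

$$
c\ge\frac{u_j^4}{s_3}=\frac{w^2s_3}{u_j^2}\ge w^2u_l\qquad\text{for every }l.
$$

Hence $du_l\le x$, and in particular $\nu+d<\min_ly_l$. The inequality $(1-a)^{-2}\le1+2a+3a^2/(1-a)^2$ for $0\le a<1$ gives

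$$
(y_l-\nu-d)^{-2}\le u_l^2+2du_l^3+3w^2h^2u_l^4,\qquad l\ne j.
$$

Also $0\le h-d\le(1-w/2)h$. The inequality $(1+a)^{-2}\le1-2a+3a^2$ for $a\ge0$ gives

$$
(y_j+h-\nu-d)^{-2}\le u_j^2-2(h-d)u_j^3+3(1-w+w^2)h^2u_j^4 .
$$

The right sides add up to $s_2+2s_3(d-wh+ch^2)=s_2=r^{-2}$. Therefore $\nu+d\le\nu_2(y+he_j,r)$, which is (3.1).

Finally, the Cauchy–Schwarz inequality gives $s_4^2\le s_3s_5$, so

$$
\sum_j\frac{c_j}{p_j}=\frac{3s_2}{2s_3}\Big(s_2-\frac{s_5}{s_3}+\frac{s_4^2}{s_3^2}\Big)\le\frac{3s_2^2}{2s_3}=\frac{3}{2r^4s_3}.\qquad∎
$$

**Theorem 3.4.** *Define $a_0=1/2$ and $a_{m+1}=a_m+1+1/(4a_m)$. For a given $n\ge1$, the barrier sampler of order $2$ with $r_i=\sigma\sqrt{3a_{n-i}}$, $0\le i\le n$, satisfies*

$$
B_n\le\sigma\sqrt{\frac{3k}n}\,\Big(1+\frac{4+\ln n}{4n}\Big)^{1/2}.
$$

*Proof.* The recursion for $a_m$ says that $r_{i-1}-r_i=3\sigma^2/(2r_i)$. Use the notation of Lemma 3.3 at $(Y_{i-1},r_i)$. Since $\sum_jw_jf(x_j)\ge\vartheta$, that lemma and (2.2) yield

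$$
E_{i-1}\nu_2(Y_i,r_i)\ge\nu_2(Y_{i-1},r_i)+\vartheta-\frac{3\sigma^2}{2r_i^4s_3}.
$$

Differentiating (2.3) gives $\partial_r\nu_2=-1/(r^3s_3)$. By concavity in $r$,

$$
\nu_2(Y_{i-1},r_{i-1})\le\nu_2(Y_{i-1},r_i)-\frac{3\sigma^2}{2r_i^4s_3}.
$$

Thus $\nu_2(Y_i,r_i)-i\vartheta$ is a submartingale, and

$$
nE\vartheta_n\ge E\nu_2(Y_n,r_n)\ge n\vartheta-\sigma\sqrt{3ka_n}.
$$

We have $a_1=2$ and $a_m\ge m+1$ for $m\ge1$. Substituting this into the recursion gives $a_n\le n+1+\frac14\ln n$. ∎

### 3.2. Unknown Sample Size

We now use the barrier sampler of order $1$ with

$$
r_i=\sigma\sqrt{i/k}.\tag{3.2}
$$

In the proofs we rescale so that $\sigma=1$. Put $\tilde Y_i=Y_i-i\vartheta\mathbf 1$ and $N_i=\nu_1(\tilde Y_i,r_{i+1})$. Then $N_i<\min_j\tilde Y_{ij}$ and $p_{ij}=r_i/(\tilde Y_{i-1,j}-N_{i-1})$. We start with a rough estimate.

**Lemma 3.5.** *For all $n\ge1$, $\big(E[(N_n)_-^2]\big)^{1/2}\le7\sigma\sqrt{kn}$.*

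*Proof.* At a point $(y,r)$, let $p_j=r/(y_j-\nu_1(y,r))$. Differentiating (2.3) gives

$$
w_j:=\partial_j\nu_1=\frac{p_j^2}{\|p\|^2},\qquad \partial_r\nu_1=-\frac1{\|p\|^2}\ge-k.
$$

Increase $y_j$ by $h\ge0$, and put $x=hp_j/r$. Then $p_j$ decreases, but stays at least $p_j/(1+x)$. The other coordinates of $p$ increase, by at most $p_jx$ in total. Thus $\|p\|$ grows by at most the factor $1+x$, and the new value of $w_j$ is at least $w_j(1+x)^{-4}\ge w_j(1-4x)$. Integrating in $h$,

$$
\nu_1(y+he_j,r)\ge\nu_1(y,r)+w_jh-2w_jp_jh^2/r.
$$

Let $D_i=\nu_1(Y_i,r_i)-\nu_1(Y_{i-1},r_i)$, and evaluate $p,w$ at $(Y_{i-1},r_i)$. By (2.2), $E_{i-1}D_i\ge\vartheta-2/r_i$. Monotonicity and concavity give $0\le D_i\le\sum_jw_jX_{ij}$, so (2.1) yields

$$
E_{i-1}D_i^2\le\sum_jw_j/p_j=\|p\|^{-2}\le k.
$$

Since $N_0=-kr_1$ and $N_i-N_{i-1}\ge D_i-\vartheta-k(r_{i+1}-r_i)$,

$$
N_n\ge-\sqrt{k(n+1)}-4\sqrt{kn}+\sum_{i\le n}(D_i-E_{i-1}D_i).
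$$

The last sum has second moment at most $kn$, and $\sqrt2+4+1<7$. ∎

To obtain the sharp constant, we compare $N_i$ with a lower level that moves at a prescribed speed. While the barrier stays above that level, the conditional variances are small. Small variances in turn keep the barrier above it.

**Theorem 3.6.** *There are numbers $\epsilon_k\to0$, depending only on $k$, such that the barrier sampler of order $1$ with (3.2) satisfies*

$$
B_n\le(2+\epsilon_k)\,\sigma\sqrt{k/n}\qquad\text{for all }n\ge1.
$$

*Proof.* Lemma 3.5 gives the bound with constant $7$, and the case $n<k$ follows from $B_n\le1$. It suffices to prove $\limsup\sqrt{n/k}\,B_n\le2$ along any sequence of problems with $k\to\infty$ and $n\ge k$.

Fix $b\in(2,4)$ and put $\kappa=b/2$, so that $1<\kappa<\min\{2,b-1\}$. Choose positive $\delta,K,\epsilon$, in this order, with

$$
\frac1{b-1}+\sqrt\delta+K\epsilon^{\kappa-1}<1.\tag{3.3}
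$$

Let $m=\lceil\delta^2n\rceil$, $t_i=\sqrt{i/n}$ and $h_i=t_i-t_{i-1}$. For $i>m$ we have $1/(2nt_i)\le h_i\le1/(2\delta n)$. Define

$$
Z_{ij}=\frac{\tilde Y_{ij}-N_m}{\sqrt{kn}}+\sqrt\delta+b(t_i-t_m),\qquad i\ge m,
$$

so that $Z_{mj}>\sqrt\delta$. Let $\tau$ be the first $i\ge m$ at which one of the following fails:

$$
\min_jZ_{ij}>0,\qquad\operatorname{av}_jZ_{ij}^{-\kappa}\le K,\qquad\operatorname{av}_jZ_{ij}^{-1}\le1/t_{i+1}.\tag{3.4}
$$

In Steps 1–3, conditional estimates are made on $\{\tau\ge i\}$ for $m<i\le n$, and $z_j$ denotes $Z_{i-1,j}$.

**Step 1: the variances.** There is a level $\nu^*$, the same for all $j$, with $\tilde Y_{i-1,j}-\nu^*=\sqrt{kn}\,z_j$. By (3.4), $\sum_j(\tilde Y_{i-1,j}-\nu^*)^{-1}\le1/r_i$. Hence $\nu^*\le N_{i-1}$, and

$$
\frac1{kn\,p_{ij}}\le\frac{z_j}{nt_i}\le2h_iz_j.\tag{3.5}
$$

The increment $Z_{ij}-z_j=(X_{ij}-\vartheta)/\sqrt{kn}+bh_i$ is at least $-1/k$. Its conditional mean $d_j$ lies in $[bh_i,bh_i+1/k]$. By (2.1) and (3.5), its conditional variance is at most $2h_iz_j$.

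**Step 2: the first two conditions.** Since $z_j\ge(Kk)^{-1/\kappa}$, both $1/k$ and $d_j$ are $o(z_j)$. So for large $k$ we have $Z_{ij}\ge z_j/2$, and positivity still holds at time $\tau$. Taylor's formula gives

$$
E_{i-1}Z_{ij}^{-\kappa}-z_j^{-\kappa}\le\kappa z_j^{-\kappa-1}\Big[-d_j+(1+o(1))\frac{\kappa+1}2\Big(2h_i+\frac{d_j^2}{z_j}\Big)\Big]\le0
$$

for large $k$, because $\kappa+1<b$. Thus $\operatorname{av}_jZ_{i\wedge\tau,j}^{-\kappa}$ is a nonnegative supermartingale. By the maximal inequality, the second condition in (3.4) fails by time $\tau\wedge n$ with probability at most $\delta^{-\kappa/2}/K$.

**Step 3: Laplace transforms.** For $a\ge t_m+\epsilon$, put

$$
\varphi_a(t,z)=(a-t)^{-b}e^{-z/(a-t)},\qquad L_a=\max\{\epsilon,a-1\}^{-b}.
$$

Suppose that $t_i\le a-\epsilon$. Let $\lambda=1/(a-t_i)$ and $\lambda_0=1/(a-t_{i-1})=\lambda/(1+\lambda h_i)$. Note that $\lambda\le1/\epsilon$ and $\lambda^b\le L_a$. Since $X_{ij}\ge0$, the argument of Proposition 3.2 and (3.5) give

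$$
E_{i-1}e^{-\lambda Z_{ij}}\le\exp\big(-\lambda z_j-b\lambda h_i+\lambda^2h_iz_j\big).
$$

We have $\lambda e^{-\lambda h_i}\le\lambda_0$, and $e^{-(1-s)x}\le e^{-x}+s$ for $x\ge0$ and $0\le s\le1/2$. Therefore

$$
E_{i-1}\varphi_a(t_i,Z_{ij})\le\lambda_0^b\,e^{-(1-\lambda^2h_i^2)\lambda_0z_j}\le\varphi_a(t_{i-1},z_j)+L_ah_i^2/\epsilon^2.\tag{3.6}
$$

Next, $\varphi_a(t_i,Z_{ij})$ differs from its value at $X_{ij}=0$ by at most $c_jX_{ij}/\sqrt{kn}$, where $c_j=L_a\lambda e^{-\lambda z_j/2}$. By (2.1) and (3.5), the conditional variance of $\operatorname{av}_j\varphi_a(t_i,Z_{ij})$ is at most

$$
\frac1{k^2}\sum_j2h_iz_jc_j^2\le\frac{L_a^2h_i}{\epsilon k}.\tag{3.7}
$$

Let $R_a$ be the maximum of $\big(\operatorname{av}_j\varphi_a(t_i,Z_{ij})-\varphi_a(t_m,\sqrt\delta)\big)_+$ over all $m\le i\le\tau\wedge n$ with $t_i\le a-\epsilon$. From (3.6), (3.7) and Doob's inequality,

$$
ER_a\le L_a\Big(\frac2{\sqrt{\epsilon k}}+\frac1{2\delta\epsilon^2n}\Big).
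$$

Consequently $R:=\int_{t_m+\epsilon}^\infty a^{b-2}R_a\,da$ satisfies $ER\to0$.

**Step 4: the third condition.** For $z>0$,

$$
\frac1z=\int_{t+\epsilon}^\infty(a-t)^{b-2}\varphi_a(t,z)\,da+\frac{e^{-z/\epsilon}}z,\qquad\frac{e^{-z/\epsilon}}z\le\epsilon^{\kappa-1}z^{-\kappa}.
$$

Hence, at any $i\le\tau\wedge n$ where the second condition in (3.4) holds,

$$
\operatorname{av}_jZ_{ij}^{-1}\le J(t_i)+R+K\epsilon^{\kappa-1},\qquad J(t):=\int_t^\infty(a-t)^{b-2}\varphi_a(t_m,\sqrt\delta)\,da.
$$

Dropping the exponential factor gives $(t-t_m)J(t)\le1/(b-1)$. Using $a-t\le a-t_m$ instead gives $J(t)\le1/\sqrt\delta$. Since $t_m\to\delta$,

$$
t_{i+1}\operatorname{av}_jZ_{ij}^{-1}\le(1+o(1))\Big(\frac1{b-1}+\sqrt\delta+K\epsilon^{\kappa-1}+R\Big).
$$

By (3.3) and Steps 2–3, it follows that $\limsup P(\tau\le n)\le\delta^{-\kappa/2}/K$.

On $\{\tau>n\}$ we have $-\min_j\tilde Y_{nj}\le(N_m)_-+(b+\sqrt\delta)\sqrt{kn}$. On the complement we use $-\min_j\tilde Y_{nj}\le(N_n)_-$. Lemma 3.5 and the Cauchy–Schwarz inequality now give

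$$
\limsup\sqrt{n/k}\,B_n\le b+\sqrt\delta+7\delta+7\big(\delta^{-\kappa/2}/K\big)^{1/2}.
$$

Let $K\to\infty$, decreasing $\epsilon$ to preserve (3.3). Then let $\delta\downarrow0$ and $b\downarrow2$. ∎

## 4. Optimality of the Constants

From here on, the scheme is arbitrary. Its densities need not be mixtures, its weights may have infinite variance, and it may depend on the whole problem.

**Assumption 4.1.** The $F_j$ are integrable, $f(x_1)=\dots=f(x_k)$, and there are disjoint measurable sets $C_1,\dots,C_k$ and a number $\mu>0$ such that

$$
\int_{C_j}\big(F_j-\operatorname{av}_lF_l\big)\,d\theta\ge\mu\qquad\text{for all }j.
$$

For tied, nonnegative $F_j$ with disjoint supports, this holds with $\mu=(1-1/k)\vartheta$. An example is the choice among $k$ equally reliable designs with disjoint failure regions.

Under Assumption 4.1, put

$$
G_{ij}=\operatorname{av}_lY_{il}-Y_{ij},\qquad\Delta_i=\max_jG_{ij}\ge0.
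$$

Each $(G_{ij})_i$ is a martingale, and $E\Delta_i=iB_i$.

### 4.1. Test Martingales

We bound $E\Delta_n$ from below by constructing nonnegative weights that are correlated with the $G_{nj}$.

Fix $\delta\in(0,1/3)$. Let $I_{ij}$ be the indicator of $\{\theta_i\in C_j\}$, and let $\pi_{ij}=E_{i-1}I_{ij}$, so that $\sum_j\pi_{ij}\le1$. At each step $i$, add to the filtration independent uniform signs $\zeta_{i0},\dots,\zeta_{ik}$, independent of the scheme. Define

$$
\xi_{ij}=\frac{\pi_{ij}-I_{ij}+\pi_{ij}\zeta_{i0}+\sqrt{\delta/k}\,\zeta_{ij}}{\sqrt{\pi_{ij}+\delta/k}}.
$$

The vector $I_i$ has conditional covariance $\operatorname{diag}(\pi_i)-\pi_i\pi_i^\top$. Hence, for every scheme,

$$
E_{i-1}\xi_i=0,\qquad E_{i-1}\xi_i\xi_i^\top=\mathrm{Id},\qquad|\xi_{ij}|\le4\sqrt{k/\delta}.\tag{4.1}
$$

**Lemma 4.2.** *Let $\beta_{ij}\ge0$ be bounded and $\mathscr G_{i-1}$-measurable. Put $M_{0j}=1$ and $M_{ij}=M_{i-1,j}+\beta_{ij}\xi_{ij}$. Then*

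$$
\operatorname{av}_jE[M_{nj}G_{nj}]\ge\mu\sqrt{\frac k{1+\delta}}\,\sum_{i=1}^n\Big(\operatorname{av}_jE\big[\beta_{ij}^{2/3}\big]\Big)^{3/2}.\tag{4.2}
$$

*For a nonadaptive scheme, $E[\beta_{ij}^{2/3}]$ may be replaced by $(E\beta_{ij})^{2/3}$. For every scheme and every $\epsilon>0$,*

$$
P\Big(\max_{i\le n}|\operatorname{av}_jM_{ij}-1|>\epsilon\Big)\le\frac{\operatorname{av}_jEM_{nj}^2}{k\epsilon^2}.\tag{4.3}
$$

*Proof.* Write $\tilde\pi_{ij}=\pi_{ij}+\delta/k$. The increment of $G_{ij}$ is centered and independent of the signs. Therefore

$$
E_{i-1}\big[\xi_{ij}(G_{ij}-G_{i-1,j})\big]=\tilde\pi_{ij}^{-1/2}\int_{C_j}(F_j-\operatorname{av}_lF_l)\,d\theta\ge\mu\tilde\pi_{ij}^{-1/2}.
$$

Since $M$ is bounded and $G$ is integrable, $E[M_{nj}G_{nj}]\ge\mu\sum_iE[\beta_{ij}\tilde\pi_{ij}^{-1/2}]$. Hölder's inequality gives

$$
\operatorname{av}_jE\big[\beta_{ij}^{2/3}\big]\le\Big(\operatorname{av}_jE\big[\beta_{ij}\tilde\pi_{ij}^{-1/2}\big]\Big)^{2/3}\big(\operatorname{av}_jE\tilde\pi_{ij}\big)^{1/3},
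$$

and $\operatorname{av}_j\tilde\pi_{ij}\le(1+\delta)/k$. This proves (4.2). If $\tilde\pi_{ij}$ is deterministic, apply the same inequality to the numbers $E\beta_{ij}$.

By (4.1), the $k$ martingales are pairwise orthogonal. So (4.3) follows from Kolmogorov's maximal inequality for martingales. ∎

We shall also use the following observation. If $M_{nj}\ge0$ and $\operatorname{av}_jM_{nj}\le c$ almost surely, then

$$
\operatorname{av}_jE[M_{nj}G_{nj}]\le c\,E\Delta_n=c\,nB_n.\tag{4.4}
$$

### 4.2. Main Results

**Theorem 4.3.** *Under Assumption 4.1, if $k\to\infty$ and $n/k\to\infty$, then every sequence of schemes satisfies*

$$
B_n\ge(1-o(1))\,\mu\sqrt{3k/n}.
$$

*Proof.* Put $n'=(1+\delta)n$ and $\gamma_i=\sqrt{3/(n'-i)}$. Let $U_{0j}=1$ and $U_{ij}=U_{i-1,j}(1+\gamma_i\xi_{ij})$. By (4.1), $\gamma_i|\xi_{ij}|=o(1)$. Thus the $U_{ij}$ are positive, and for each fixed exponent $s$,

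$$
E_{i-1}(1+\gamma_i\xi_{ij})^s=1+\Big(\frac{s(s-1)}2+o(1)\Big)\gamma_i^2.\tag{4.5}
$$

Also $\sum_{l\le i}\gamma_l^2=-3\ln(1-i/n')+o(1)$, which is bounded for $i\le n$. Taking $s=2$ and $s=2/3$ gives

$$
EU_{nj}^2=O(1),\qquad EU_{i-1,j}^{2/3}=(1+o(1))(1-i/n')^{1/3}.
$$

Let $S$ be the first time at which $\operatorname{av}_jU_{ij}>1+\delta$, or $n$ if there is no earlier such time. By (4.3), $P(S<n)\to0$.

Put $M_{ij}=U_{i\wedge S,j}$, so that $\beta_{ij}=\gamma_iU_{i-1,j}1_{\{S\ge i\}}$. Since $E[U_{i-1,j}^{2/3};S<n]\le P(S<n)^{1/3}$,

$$
\Big(\operatorname{av}_jE\big[\beta_{ij}^{2/3}\big]\Big)^{3/2}=(1+o(1))\,\gamma_i(1-i/n')^{1/2}=(1+o(1))\sqrt{3/n'}.
$$

Moreover, $\operatorname{av}_jM_{nj}\le1+\delta+o(1)$. Now (4.2) and (4.4) give

$$
nB_n\ge(1-o(1))(1+\delta)^{-2}\mu\sqrt{3kn}.
$$

Let $\delta\downarrow0$. ∎

An adaptive scheme can direct its samples toward the coordinates where the test martingales are large. A nonadaptive scheme cannot, so the test martingales may be given a much larger volatility.

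**Theorem 4.4.** *Under Assumption 4.1, if $k\to\infty$ and $n/(k\ln k)\to\infty$, then every sequence of nonadaptive schemes satisfies*

$$
B_n\ge(1-o(1))\,\mu\sqrt{2k\ln k/n}.
$$

*Proof.* Put $\gamma^2=2(1-3\delta)(\ln k)/n$ and $K=k^{1-\delta}$. Again $\gamma|\xi_{ij}|=o(1)$. Let $U_{ij}$ be the product $\prod_{l\le i}(1+\gamma\xi_{lj})$, stopped at the first time $S_j$ that it exceeds $K$. Then $0<U_{ij}\le2K$, so $EU_{nj}^2\le2K$.

Define $S$ and $M$ as in the preceding proof. By (4.3), $P(S<n)\to0$. By (4.5),

$$
E[U_{nj};U_{nj}>K]\le K^{-\delta}EU_{nj}^{1+\delta}\le k^{-\delta(1-\delta)+\delta(1+\delta)(1-3\delta)+o(1)}\to0.
$$

We have $E\beta_{ij}=\gamma m_{ij}$, where $m_{ij}=E[U_{i-1,j};S_j\ge i,\,S\ge i]\in[0,1]$. Optional stopping gives

$$
\operatorname{av}_j(1-m_{ij})\le\operatorname{av}_jE[U_{nj};U_{nj}>K]+2P(S<n)=o(1).
$$

Since $m_{ij}^{2/3}\ge m_{ij}$, the nonadaptive form of (4.2), together with (4.4), yields

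$$
nB_n\ge(1-o(1))(1+\delta)^{-3/2}\mu\gamma n\sqrt k .
$$

Let $\delta\downarrow0$. ∎

For a scheme that serves all sample sizes, we test many sample sizes at once. The test martingales follow (2.5), and their mass is divided among the sample sizes according to the decrease of $v$.

**Theorem 4.5.** *For each $k$, take a problem satisfying Assumption 4.1 and a single scheme. Then*

$$
\liminf_{k\to\infty}\ \limsup_{n\to\infty}\ \frac{B_n}{\mu\sqrt{k/n}}\ge2.
$$

*Proof.* Suppose that the inner upper limit is less than a constant $c$ along a subsequence of $k$. We show that $c\ge2$. Choose $N=N(k)\ge k^2$ such that

$$
E\Delta_i\le c\mu\sqrt{ki}\qquad\text{for all }i\ge N.\tag{4.6}
$$

Fix an integer $T\ge2$ and numbers $\Lambda>1$ and $\epsilon\in(0,1/2)$. Put $n=TN$.

**Step 1: approximation of $V$.** Let $\chi(x)=\min\{x_+,2\Lambda\}^{3/2}$. Set $U_{ij}=1$ for $i\le N$, and

$$
U_{ij}=U_{i-1,j}+N^{-1/2}(i/N)^{-1/4}\chi(U_{i-1,j})\,\xi_{ij},\qquad N<i\le n.
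$$

The relative increments are $o(1)$, so these processes are positive. Call $j$ *active* at time $i$ if $\max_{l\le i}U_{lj}\le\Lambda$, and put

$$
A_i=\operatorname{av}_jU_{ij}1_{\{j\text{ active at }i\}},\qquad v_\Lambda(t)=E\Big[V_t;\max_{s\le t}V_s<\Lambda\Big].
$$

Then $v_\Lambda\uparrow v$ as $\Lambda\to\infty$. We claim that, for each $t\in[1,T]$,

$$
\liminf EA_{\lfloor Nt\rfloor}\ge v_\Lambda(t),\qquad P\big(A_{\lfloor Nt\rfloor}>v(t)+\epsilon\big)\to0.\tag{4.7}
$$

By (4.1) and Theorem 2.2, any two distinct coordinates converge to independent copies of a diffusion that has the law of $V$ until it reaches $2\Lambda$. This holds along every sequence of pairs, and hence uniformly over pairs. Therefore the average over $j$ of any bounded path functional that is continuous at continuous paths converges in $L^2$ to its limiting mean.

For the first part of (4.7), approximate $1_{[0,\Lambda)}$ from below by continuous functions of the running maximum. For the second, bound $1_{[0,\Lambda]}$ from above by a continuous function with values in $[0,1]$ that vanishes on $[2\Lambda,\infty)$.

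**Step 2: the lower estimate.** Stop each coordinate when it ceases to be active, and call the result $U'_{ij}$. Let $S$ be the first time $i$ at which one of the following occurs:

- $|\operatorname{av}_jU'_{ij}-1|>\epsilon$;
- $i=lN$ for an integer $l\ge1$, and $A_i>v(l)+\epsilon$;
- $i=n$.

Since $U'_{ij}\le2\Lambda$, (4.3) and (4.7) show that $P(S<n)\to0$. Put $M_{ij}=U'_{i\wedge S,j}$. For large $k$, $|\operatorname{av}_jM_{ij}-1|\le2\epsilon$ at all times. For $i>N$, the coefficients of $M$ satisfy

$$
\Big(\operatorname{av}_jE\big[\beta_{ij}^{2/3}\big]\Big)^{3/2}=N^{-1/2}(i/N)^{-1/4}\big(E[A_{i-1};S\ge i]\big)^{3/2}.
$$

As $A_i\le\Lambda$, it follows from (4.2), (4.7) and Fatou's lemma that

$$
\liminf\frac{\operatorname{av}_jE[M_{nj}G_{nj}]}{\mu\sqrt{kN}}\ge\frac1{\sqrt{1+\delta}}\int_1^Tt^{-1/4}v_\Lambda(t)^{3/2}\,dt.\tag{4.8}
$$

**Step 3: the upper estimate.** For $1\le l\le T$, let $H_{lj}=M_{nj}$ if coordinate $j$ has been stopped by time $lN$, individually or by $S$. Otherwise let $H_{lj}=0$. The vector $H_l$ is $\mathscr G_{lN}$-measurable and nondecreasing in $l$, and $H_T=M_n$.

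Define a nondecreasing sequence by

$$
d_0=0,\qquad d_l=(1-v(l)-2\epsilon)_+\ \ (1\le l<T),\qquad d_T=1+2\epsilon.
$$

Then $\operatorname{av}_jH_{Tj}\le d_T$, and $\operatorname{av}_jH_{lj}\ge d_l$ for $l<T$. Indeed, if $S\le lN$, this average is at least $1-2\epsilon$. If $S>lN$, it equals $\operatorname{av}_jM_{lN,j}-A_{lN}\ge1-v(l)-2\epsilon$.

For $l<T$ we can therefore choose, successively, $Q_l$ to be a scalar fraction of the nonnegative vector $H_l-\sum_{l'<l}Q_{l'}$ such that $\operatorname{av}_jQ_{lj}=d_l-d_{l-1}$. Let $Q_T=M_n-\sum_{l<T}Q_l$. Every $Q_l$ is nonnegative and $\mathscr G_{lN}$-measurable, with average at most $d_l-d_{l-1}$. The martingale property of $G$ and (4.6) give

$$
\operatorname{av}_jE[M_{nj}G_{nj}]=\sum_{l=1}^T\operatorname{av}_jE[Q_{lj}G_{lN,j}]\le c\mu\sqrt{kN}\sum_{l=1}^T(d_l-d_{l-1})\sqrt l.\tag{4.9}
$$

Combine (4.8) and (4.9), and let $\epsilon,\delta\downarrow0$ and $\Lambda\to\infty$. Summation by parts yields

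$$
\int_1^Tt^{-1/4}v(t)^{3/2}\,dt\le c\Big(1+\sum_{l=1}^{T-1}v(l)\big(\sqrt{l+1}-\sqrt l\big)\Big).
$$

Since $v(t)\sim t^{-1/2}$, the left side is asymptotic to $\ln T$ and the right side to $\frac c2\ln T$ as $T\to\infty$. Hence $c\ge2$. ∎

The problem with $g\equiv\sigma$ and $\phi_j=1_{[j-1,j)}$ satisfies both Assumption 3.1 and Assumption 4.1, with $\mu=(1-1/k)\sigma$. Together with Section 3, this proves all three rows of the table in Section 1.

If the scheme may depend on the problem, the moment assumption can be dropped.

**Corollary 4.6.** *Let the $F_j$ be nonnegative and integrable, with $\vartheta>0$. There are schemes satisfying the bounds of Proposition 3.2, Theorem 3.4 and Theorem 3.6 with $\vartheta$ in place of $\sigma$. In the regimes of the table, these bounds are asymptotically optimal for every sequence of tied problems with disjoint supports.*

*Proof.* Run the samplers on the auxiliary problem with densities $F_j/f(x_j)$ and constant cost $\vartheta$. It has optimal value $\vartheta$, and its integrands are at most $F_j$, so its bias is at least that of the original problem. Optimality follows from Theorems 4.3–4.5 with $\mu=(1-1/k)\vartheta$. ∎

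In the compact Lipschitz setting of [1], the number of optimal solutions takes the place of the number of decisions.

**Corollary 4.7.** *Let $\mathcal X$ be a compact subset of a Euclidean space. Let $F(x,\cdot)\ge0$ be integrable, and suppose that $|F(x,\theta)-F(x',\theta)|\le\alpha(\theta)\|x-x'\|$ with $\alpha$ integrable. Assume that $\vartheta>0$ and $\mathcal T=\{x_1,\dots,x_k\}$ with $k\ge2$. For every $\sigma>\vartheta$, there are schemes satisfying the bounds of Theorems 3.4 and 3.6 up to an additive $o(n^{-1/2})$ as $n\to\infty$. If the restriction to $\mathcal T$ satisfies Assumption 4.1, then Theorems 4.3–4.5 also apply.*

*Proof.* The last assertion follows from $\vartheta_n\le\min_{\mathcal T}f_n$.

For the first, choose a positive density $\psi_0$ such that $\alpha/\psi_0$ is bounded. Refactor $F_j$ by putting

$$
\phi_j=F_j/\sigma+(1-\vartheta/\sigma)\psi_0,\qquad g_j=F_j/\phi_j\le\sigma,
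$$

and run either barrier sampler on $\mathcal T$. Then $\psi_i\ge(1-\vartheta/\sigma)\psi_0$.

Let $\omega_n(s)$ be the supremum of $|(f_n-f)(x)-(f_n-f)(x_j)|$ over all $j$ and all $x\in\mathcal X$ with $\|x-x_j\|\le s$. By Azuma's inequality, $\sqrt n(f_n-f)$ has sub-Gaussian increments for a fixed multiple of the Euclidean distance. The tail form of Dudley's entropy bound [18, §8.1] gives $E\omega_n(s)^2\le Cs^2/n$, with $C$ independent of $n$ and $s$.

Outside the $s$-neighborhood of $\mathcal T$ we have $f\ge\vartheta+\gamma$ for some $\gamma>0$. With $D=\operatorname{diam}\mathcal X$, it follows that

$$
0\le\min_{\mathcal T}f_n-\vartheta_n\le\omega_n(s)+(\omega_n(D)-\gamma)_+\le\omega_n(s)+\omega_n(D)^2/\gamma.
$$

Take expectations, multiply by $\sqrt n$, and let $n\to\infty$ and then $s\downarrow0$. ∎

## 5. Conclusion

Adapting the sampling densities can reduce the bias of the SAA optimal value far below that of any densities fixed in advance. In units of $\sigma\sqrt{k/n}$, the least worst-case bias falls from $\sqrt{2\ln k}$ to $2$, and to $\sqrt3$ when the sample size is known. The samplers of Section 3 attain both constants without knowledge of $f$ or of its minimizers.

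The constants are proved sharp only as $k\to\infty$. We have not determined the exact constant for a fixed number of decisions, or the best constant for a given problem with overlapping integrands. The lower bounds concern the estimator (1.2). They do not cover self-normalized weights or the recycled weights of [3], for which the same question can be asked.

## References

1. W. Zhang and Y. Li, *Uniform exponential convergence of SAA with AMIS and asymptotics of its optimal value*, arXiv:2409.18818, 2024.
2. M. B. Feng, A. Maggiar, J. Staum and A. Wächter, *Uniform convergence of sample average approximation with adaptive multiple importance sampling*, Proc. Winter Simulation Conference, 2018.
3. J.-M. Cornuet, J.-M. Marin, A. Mira and C. P. Robert, *Adaptive multiple importance sampling*, Scand. J. Stat., 39 (2012).
4. W.-K. Mak, D. P. Morton and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs*, Oper. Res. Lett., 24 (1999).
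5. A. J. Kleywegt, A. Shapiro and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2002).
6. M. B. Freimer, J. T. Linderoth and D. J. Thomas, *The impact of sampling methods on bias and variance in stochastic linear programs*, Comput. Optim. Appl., 51 (2012).
7. B. Delyon and F. Portier, *Asymptotic optimality of adaptive importance sampling*, arXiv:1806.00989, 2018.
8. L. Aolaritei, B. P. G. Van Parys, H. Lam and M. I. Jordan, *Stochastic optimization with optimal importance sampling*, arXiv:2504.03560, 2025.
9. J. Beh and J. Morio, *Optimal importance sampling densities for estimating several expectations at once*, arXiv:2611.20831, 2026.
10. J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, COLT, 2009.
11. J.-Y. Audibert, S. Bubeck and G. Lugosi, *Regret in online combinatorial optimization*, Math. Oper. Res., 39 (2014).
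12. J. Zimmert and Y. Seldin, *Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits*, J. Mach. Learn. Res., 22 (2021).
13. C. Rouyer and Y. Seldin, *Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits*, COLT, 2020.
14. D. J. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos, *Learning in games: robustness of fast convergence*, NeurIPS, 2016.
15. N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa, *Optimal anytime regret for two experts*, FOCS, 2020.
16. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
17. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
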